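# Second Order Limits in the Detection and Location of a Slope Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum score statistic for a slope change in continuous time broken line regression. The variance and autoregressive coefficient are known, and the search is over a fixed interior interval. As the threshold $b$ increases, Rice's bound on the false positive probability is too large by a fraction asymptotic to $8/(9b^2)$. As the noncentrality $\mu$ of an interior change increases, the coverage of the $\chi^2$ confidence region of Fang and Siegmund falls short by an explicit multiple of $1/\mu$. We find, to relative error $o(1/\mu)$, the minimax expected length on the logit scale among all regions whose coverage is correct to that order. An integrated likelihood region attains it, while the recalibrated likelihood ratio region does not. For $M$ changes, the joint $\chi^2$ region can have coverage tending to zero when $\mu$ and $M/\mu^2$ tend to infinity.

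## 1. Introduction.

We ask how accurately a change of slope can be tested for and located. The model is

$$dY_u=-\gamma Y_u\,du+\{\beta_0+\beta_1u+\xi(u-t)^+\}\,du+dW(u),\qquad 0\le u\le T, \tag{1}$$

where $W$ is a standard Brownian motion and $\beta_0,\beta_1,\xi,t$ are unknown. Throughout, $\gamma$ is known, and $t$ is sought in a fixed interval $[T_0,T_1]\subset(0,T)$.

Fang and Siegmund (2020), called FS below, analyze one change by means of the standardized score $Z_t$ and two approximations. Their Proposition 3 bounds the false positive probability by Rice's formula. Their Section 2.1 proposes the confidence region on which $Z_t^2$ is within a $\chi^2_1$ quantile of its maximum, and conjectures that the approximation behind it can be proved. That approximation treats the score as twice differentiable. In model (1), however, the first derivative is already as rough as Brownian motion. We determine what this roughness costs and how much of the cost can be recovered.

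Let $\mu$ be the absolute mean of $Z_t$ at the true position, which is assumed to stay away from $T_0$ and $T_1$.

(i) As $b\to\infty$, Rice's bound at threshold $b$ has relative error asymptotic to $8/(9b^2)$.

(ii) As $\mu\to\infty$, the region of FS is asymptotically valid, but its coverage error has exact order $1/\mu$. At the 95% level its coverage is about $0.95-0.090/\mu$. A simple shift of the critical value removes this term.

(iii) Every 95% region whose coverage is correct to $o(1/\mu)$ has worst case expected length at least about $3.92/\mu+4.385/\mu^2$, on the scale defined in Section 2. We give a region that attains the bound. We obtain the corresponding result at every fixed level.

(iv) The coverage errors can accumulate over $M$ changes and destroy the joint $\chi^2$ approximation once $M/\mu^2\to\infty$.

First order theory for a slope change goes back to Hinkley (1969) and Feder (1975). Davies (1987) and Knowles and Siegmund (1989) bound the significance level, and Knowles, Siegmund and Zhang (1991) give conservative confidence regions. For smoother processes the relative error of Rice's bound is exponentially small (Piterbarg, 1996; Taylor, Takemura and Adler, 2005). The recent second order results of Cheng, He and Shi (2026) on high excursions also concern smooth fields.

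The closest precedent for (ii) and (iii) is the double exponential location family. There Fisher (1934) found that the maximum likelihood estimator loses information equivalent to order $n^{1/2}$ observations; see also Akahira and Takeuchi (1995). Our lower bound uses the argument of Pratt (1961). For changes of level, likelihood ratio and Bayesian regions are discussed by Siegmund (1988).

The local process behind (i) describes a particle subject to a constant force and white noise. It was studied by Marshall and Watson (1985) and Burkhardt (2008). The gamma law from which we obtain the constant is due to Bertoin (1998).

Section 2 contains preliminary calculations, Section 3 treats false positives, and Section 4 treats confidence regions. Some Gaussian moments are evaluated in the Appendix.

## 2. Basic Calculations.

Let $dX=dY+\gamma Y\,du$. Let $\psi_t$ be the residual of $(u-t)^+$ after projection on the straight lines in $L^2[0,T]$, normalized to have norm one. Then $Z_t=\int\psi_t\,dX$. We index the process by

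$$s=\frac{\sqrt3}{2}\log\frac{t}{T-t},$$

and write $Z(s)$ and $\psi_s$. The search interval becomes an interval $J$ of length $S$, and the true position becomes $s_0$. All lengths below are on this scale.

**Proposition 1.** *We have $Z(s)=\pm\mu r(s-s_0)+Z^0(s)$, where $\mu=|\xi|\{t^3(T-t)^3/(3T^3)\}^{1/2}$. The process $Z^0$ is centered, stationary and Gaussian, with covariance*

$$r(s)=\tfrac32e^{-|s|/\sqrt3}-\tfrac12e^{-\sqrt3|s|}.$$

*Proof.* Rescale so that $T=1$. The covariance of the unnormalized scores is the Green function of $d^4/dt^4$ with the function and its derivative vanishing at 0 and 1. For $t\le t'$ it equals $a^2(3c-a)/6$, where $a=t(1-t')$ and $c=t'(1-t)$. Hence the variance is $t^3(1-t)^3/3$, and the correlation is $(3y-y^3)/2$ with $y=(a/c)^{1/2}$. The mean follows from $\int\psi_s\psi_{s_0}=r(s-s_0)$. ∎

On $[0,\infty)$ the function $r$ solves

$$r''+\kappa r'+r=0,\qquad r(0)=1,\quad r'(0)=0, \tag{2}$$

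with $\kappa=4/\sqrt3$. We keep the symbol $\kappa$, since the proofs of Theorems 1–3 apply to any $\kappa\ge2$. The value $\kappa=2$ arises for the bump $\xi e^{-|u-s_0|}$ observed in white noise on the whole line, another shape mentioned by FS.

By (2), $(Z^0,\dot Z^0)$ is the stationary Markov process satisfying

$$d\dot Z^0=-(\kappa\dot Z^0+Z^0)\,ds+(2\kappa)^{1/2}dB.$$

Put $p=-r'$. Solving this equation, and using reversibility and the Markov property for negative $s$, gives the following.

**Proposition 2.** *Suppose $s_0=0$ and $\xi\ge0$. Then*

$$Z(s)=Z(0)r(s)+\dot Z(0)p(s)+R(s),\qquad R(s)=(2\kappa)^{1/2}\int_0^sp'(s-u)B(u)\,du. \tag{3}$$

*Here $G=Z(0)-\mu$ and $N=\dot Z(0)$ are standard normal, $B$ is a two-sided Brownian motion, and the three are independent.*

Near zero,

$$r(s)=1-\frac{s^2}2+\frac{\kappa|s|^3}6+O(s^4),\qquad p(s)=s-\frac{\kappa s|s|}2+O(|s|^3). \tag{4}$$

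Below, $c$ and $C$ denote positive constants that may change from line to line. Let $B_s^*=\max_{|u|\le|s|}|B(u)|$. Since $\kappa\ge2$, for $0<|s|\le S$ we have

$$r>0,\qquad c\le \frac{p}{s}\le C,\qquad c\le\frac{1-r}{s^2}\le C,\qquad |R|\le C|s|B_s^*,\qquad |\dot R|\le CB_s^*. \tag{5}$$

## 3. The False Positive Error.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Theorem 1.** *Suppose $\xi=0$ and $J$ is fixed. As $b\to\infty$,*

$$\mathbb P\{\max_J|Z|>b\}=\frac S\pi e^{-b^2/2}\Big\{1-\frac{\kappa^2}{6b^2}+o(b^{-2})\Big\}+2\{1-\Phi(b)\}.$$

With the braces replaced by 1, the right hand side is the bound of FS. For broken lines $\kappa^2/6=8/9$. The constant comes from the next result.

**Proposition 3.** *Let $U$ be a standard Brownian motion, $V_y=w-y+U(y)$, and $H_y=\int_0^yV$. For $w>0$, let $q(w)$ be the probability that $H$ has an upcrossing of 0 at a positive time. Then*

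$$\int_0^\infty wq(w)\,dw=\frac1{24}.$$

*Proof.* Start $V$ at $v_0>0$. For a level $x>0$, the number of upcrossings of $x$ that are followed by another equals the total number minus $1\{\max H>x\}$. Integrate over $x>0$. The change of variables $x=H_y$ and the Markov property give

$$\mathbb E\int_0^\infty V_y^+q(V_y)1\{H_y>0\}\,dy=\mathbb E\int_0^\infty V_y^+1\{H_y>0\}\,dy-\mathbb E\max H.$$

As $v_0\to\infty$, both indicators can be dropped with error $o(1)$. Indeed, $\mathbb P\{H_y\le0\}\le e^{-v_0/16}$ for $0<y\le3v_0/2$, and $\int_{3v_0/2}^\infty\mathbb EV_y^+\,dy\to0$.

The expected occupation density of $V$ at $w$ is $\min\{1,e^{-2(w-v_0)}\}$. Hence the left hand side tends to $\int_0^\infty wq(w)\,dw$. The two terms on the right accumulate equal amounts until $V$ first reaches 0. Their difference is therefore its value for $v_0=0$, namely

$$\int_0^\infty we^{-2w}\,dw-m=\frac14-m,\qquad m=\mathbb E\max_y\int_0^y\{U(u)-u\}\,du.$$

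Let $\tau$ be the maximizer in the definition of $m$. Replacing the drift $-u$ by $-gu$ changes $m$ to $mg^{-3}$, by scaling. The maximum is convex in $g$, with derivative $-\tau^2/2$ at $g=1$. Thus $m=\mathbb E\tau^2/6$.

The variable $\tau$ has the gamma distribution with shape $1/4$ and scale 2 (Bertoin, 1998). We recall the reason. The finite excursions of $V$ from 0 form a Poisson process, stopped at an independent exponential local time. By Girsanov's theorem their law is invariant under a change of sign. Their accumulated area is therefore a symmetric Lévy process, and its unique maximum is that of $H$.

The portions of a Lévy process before and after its maximum over an independent exponential time are independent (Greenwood and Pitman, 1980). Here their total excursion lengths have the same law, by time reversal and symmetry. These lengths add up to the last zero of $V$, which is $\chi_1^2$. Hence $\mathbb Ee^{-x\tau}=(1+2x)^{-1/4}$.

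It follows that $\mathbb E\tau^2=5/4$ and $m=5/24$, so $1/4-m=1/24$. ∎

*Proof of Theorem 1.* Take $J=[0,S]$, and let $\nu$ count the upcrossings of $b$ in $J$. Then

$$\mathbb P\{\max_JZ>b\}=1-\Phi(b)+\mathbb P\{\nu\ge1\}-\mathbb P\{Z(0)>b,\ \nu\ge1\}.$$

Let $q_b(v,h)$ be the probability of an upcrossing in $(0,h]$ when $(Z,\dot Z)$ starts at $(b,v)$. If $\nu\ge1$, exactly one upcrossing is the last. Rice's formula and the strong Markov property therefore give

$$\mathbb P\{\nu\ge1\}=\frac{e^{-b^2/2}}{2\pi}\int_0^S\!\!\int_0^\infty ve^{-v^2/2}\{1-q_b(v,h)\}\,dv\,dh. \tag{6}$$

We first show that a return to the level must happen quickly. Start at $(b+x,v)$ with $x\ge0$. Suppose that $Z(s)=b$ and $\dot Z(s)\ge0$ for some $s\in(0,S]$. Then $p\dot Z-p'(Z-b)\ge0$ at $s$. By (3) and the Wronskian identity $p^2+p'r=e^{-\kappa s}$, this says that

$$b(e^{-\kappa s}-p')+xe^{-\kappa s}\le p\dot R-p'R.$$

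The function $\omega=e^{-\kappa s}-p'$ satisfies $\omega'+\kappa\omega=p$ and $\omega(0)=0$, so $\omega\ge cs^2$. Hence (5) gives $bs^2+x\le CsB_s^*$. The equation $Z(s)=b$ then gives $|v|\le CB_s^*$.

Put $\Gamma=b^2\sup\{s:CB_s^*\ge bs\}$. By scaling, the law of $\Gamma$ does not depend on $b$, and it has an exponentially bounded tail. We have shown that a return requires

$$s\le\Gamma/b^2,\qquad |v|\le C\Gamma/b,\qquad x\le C\Gamma^2/b^3. \tag{7}$$

Integrating over the starting point, we obtain $\mathbb P\{Z(0)>b,\nu\ge1\}=O(\varphi(b)b^{-4})$.

Now take $x=0$ and $v=2\kappa w/b$, and write $B(s)=(2\kappa)^{1/2}b^{-1}U(b^2s/(2\kappa))$. By (3) and (4),

$$\frac{b^3}{4\kappa^2}\{Z(2\kappa y/b^2)-b\}\longrightarrow H_y,$$

together with its derivative, uniformly on compact sets. Almost surely $H$ has no double zero, because $H_y$ has a locally bounded density for $y>0$ (Bulinskaya's lemma; see Azaïs and Wschebor, 2009).

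By (7), all returns occur in a rescaled time interval that does not depend on $b$. Thus $q_b(2\kappa w/b,h)\to q(w)$ for $w,h>0$. By (7) again, this probability is at most $\mathbb P\{C\Gamma\ge w\}$. Dominated convergence and Proposition 3 show that the double integral in (6) equals

$$S\Big\{1-\frac{4\kappa^2}{b^2}\cdot\frac1{24}+o(b^{-2})\Big\}.$$

Finally, $Z(s)-Z(s')$ has variance at most 2. By Gaussian concentration, the probability of exceeding $b$ and also falling below $-b$ is at most $e^{-b^2+O(b)}$. The two-sided result follows. ∎

## 4. Confidence Regions.

Fix $0<\alpha<1$ and a nondegenerate compact interval $J_0$ in the interior of $J$. Put $z=\Phi^{-1}(1-\alpha/2)$ and $\theta=\kappa/\mu$. Define

$$A(x)=\int|x+y|^3\varphi(y)\,dy,\qquad w_1(x)=\frac{|x|^3}3,\qquad w_2(x)=\frac{xA'(x)-A(x)+\sqrt2A(0)}6.$$

Also put $d_j=w_j(z)/z^3$, $k_1=1$ and $k_2=\sqrt2$. In particular, $d_1=1/3$.

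With $\hat\mu=\max_J|Z|$, consider the likelihood ratio statistic and an integrated version of it:

$$\Lambda_1(s)=\hat\mu^2-Z(s)^2,\qquad \Lambda_2(s)=2\log\Big\{\frac{\hat\mu}{\sqrt{2\pi}}\int_Je^{Z(x)^2/2}dx\Big\}-Z(s)^2.$$

For a constant $d$, let

$$\mathcal C_j(d)=\{s\in J:\Lambda_j(s)\le(z+\kappa d/\hat\mu)^2\}.$$

These regions do not require knowledge of $\mu$. The region of FS is $\mathcal C_1(0)$.

**Theorem 2.** *For $j=1,2$ and fixed $d$, as $\mu\to\infty$, uniformly in $s_0\in J_0$,*

$$\mathbb P\{s_0\in\mathcal C_j(d)\}=1-\alpha+2\varphi(z)(d-d_j)\theta+o(\theta), \tag{8}$$

$$\mu\,\mathbb E|\mathcal C_j(d)|=2z+\Big\{2(d-d_j)+\frac{A(z)-k_jA(0)}{3z}\Big\}\theta+o(\theta). \tag{9}$$

**Theorem 3.** *Let $\mathcal C$ be any confidence region, possibly randomized and possibly depending on $\mu$. Suppose that, at noncentrality $\mu$, its coverage is at least $1-\alpha-o(\theta)$, uniformly in $s_0\in J_0$ and $\beta_0,\beta_1$. Then, as $\mu\to\infty$,*

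$$\mu\sup\mathbb E|\mathcal C|\ \ge\ 2z+\frac{A(z)-\sqrt2A(0)}{3z}\,\theta+o(\theta),$$

*where the supremum is over the same parameters. The region $\mathcal C_2(d_2)$ attains this bound.*

**Remarks and Examples.** (i) For broken lines at the 95% level, the expansions are as follows, with coefficients rounded and terms $o(1/\mu)$ omitted.

| Region | Coverage | $\mu\times$ expected length |
|---|---|---|
| $\mathcal C_1(0)$, the region of FS | $0.95-0.090/\mu$ | $3.92+3.105/\mu$ |
| $\mathcal C_1(1/3)$ | $0.95$ | $3.92+4.645/\mu$ |
| $\mathcal C_2(d_2)$, optimal | $0.95$ | $3.92+4.385/\mu$ |

(ii) At every level, the coverage of the FS region is corrected by replacing $z$ with $z+4/(3\sqrt3\,\hat\mu)$. No single Bartlett factor does this. Rescaling $\Lambda_1$ changes the coverage by a multiple of $z\varphi(z)$, whereas the error is a multiple of $\varphi(z)$.

(iii) With $n$ independent replications, $\mu$ is proportional to $n^{1/2}$. The gap between the last two rows then amounts to order $n^{1/2}$ replications.

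### 4.1 Local Expansions.

Take $s_0=0$ and, by symmetry, $\xi>0$. Put

$$\epsilon=(2\theta)^{1/2},\qquad L=\log\mu,\qquad U(y)=\mu^{1/2}B(y/\mu),\qquad I(y)=\int_0^yU.$$

Let $\mathcal E$ be the event on which the following hold:

- $|G|$, $|N|$ and $B_S^*$ are at most $L$;
- $|U(y)|\le L(1+|y|)$ for all $y$;
- $|U(y)-U(y')|\le L^2|y-y'|^{1/3}$ for $|y|,|y'|\le L^2$.

Gaussian concentration gives $\mathbb P(\mathcal E^c)=O(e^{-cL^2})$. All variables averaged below have moments bounded by powers of $\mu$. Hence $\mathcal E$ can be imposed or removed at a cost smaller than every power of $1/\mu$.

We write $O^*(x)$ for a quantity bounded by $CxL^C$ on $\mathcal E$. The symbol $\doteq$ means equality apart from $O^*(\epsilon^{7/3})$ and a term $\epsilon^2GP$, where $P$ is a polynomial in $N$ and $y$ with constant coefficients. The remainder is $o(\theta)$. The term in $G$ is carried along in the coefficient of $\epsilon^2$. That coefficient enters all final expressions linearly, with a factor independent of $G$, so the term disappears on taking expectations.

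If $s\in J$ and $|s|\ge L^2/\mu$, then (3) and (5) give, on $\mathcal E$ and for large $\mu$,

$$|Z(s)|\le Z(0)r(s)+CL|s|\le Z(0)-c\mu s^2.$$

Thus $Z(s)^2\le Z(0)^2-cL^4$. Such points do not affect $\hat\mu$, and their contribution to the integral in $\Lambda_2$ is negligible.

For $|y|\le L^2$, define

$$\ell(y)=\mu\{Z(y/\mu)-Z(0)\},\qquad \ell^*(y)=\tfrac12\{Z(y/\mu)^2-Z(0)^2\}.$$

Then $\ell^*=(1+G/\mu)\ell+\ell^2/(2\mu^2)$. By (3) and (4),

$$\ell^*(y)\doteq\ell(y)\doteq Ny-\frac{y^2}2+\epsilon I(y)+\epsilon^2g_N(y),\qquad g_n(y)=\frac{|y|^3}{12}-\frac{ny|y|}4. \tag{10}$$

Let $\langle\cdot\rangle_n$ denote the average over $y$ with density $\varphi(y-n)$.

**Proposition 4.** *We have $\Lambda_j(0)/2\doteq N^2/2+\epsilon a_j(N)+\epsilon^2e_j(N)$, where*

$$a_1(n)=I(n),\qquad e_1(n)=g_n(n)+\tfrac12U(n)^2,$$

$$a_2(n)=\langle I\rangle_n,\qquad e_2(n)=\langle g_n\rangle_n+\tfrac12\{\langle I^2\rangle_n-\langle I\rangle_n^2\}.$$

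*Proof.* We have $\Lambda_1(0)/2=\max\ell^*$. The perturbation of the parabola in (10), apart from the remainder, has Lipschitz constant $O^*(\epsilon)$. Hence the maximizer is within $O^*(\epsilon)$ of $N$. In that range,

$$\epsilon I(y)=\epsilon I(N)+\epsilon U(N)(y-N)+O^*(\epsilon^{7/3}),$$

and maximizing the resulting quadratic proves the first case.

It follows that $\log(\hat\mu/\mu)=G/\mu+O^*(\mu^{-2})$. For the second case, insert (10) into $\int e^{\ell^*(y)}dy$. The perturbation is uniformly $O^*(\epsilon)$, so the exponential and then the logarithm can be expanded to second order. On $\mathcal E$, extending the resulting normal averages from $|y|\le L^2$ to the whole line has negligible effect. ∎

**Proposition 5.** *On an interval containing $[-z-1,z+1]$, suppose that*

$$F(u)=u^2/2+\epsilon a(u)+\epsilon^2e(u)+O^*(\epsilon^{7/3}).$$

*Suppose also that $a$, $a'$ and $e$ are $O^*(1)$, as are the Hölder constants of order $1/3$ of $a'$ and $e$ near $\pm z$. Let $z'=z+d\theta+O^*(\epsilon^3)$. Then $\{F\le z'^2/2\}$ differs by a set of length $O^*(\epsilon^{7/3})$ from the interval with endpoints*

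$$\pm(z+d\theta)+\epsilon u_1+\epsilon^2u_2,\qquad u_1=-\frac a\zeta,\quad u_2=\frac{aa'}{\zeta^2}-\frac{a^2}{2\zeta^3}-\frac e\zeta,$$

*where the functions are evaluated at $\zeta=\pm z$.*

*Proof.* Membership is in doubt only within $O^*(\epsilon)$ of $\zeta$. There

$$F(u)=u^2/2+\epsilon a(\zeta)+\epsilon a'(\zeta)(u-\zeta)+\epsilon^2e(\zeta)+O^*(\epsilon^{7/3}).$$

The quadratic on the right has slope close to $\zeta\ne0$. Solving it to second order gives the endpoints. ∎

The Appendix verifies the following identities. In (11), $n$ is fixed and nonzero. In (12) and (13), we also average over $N$.

$$\mathbb Ea_j(n)^2=w_j(n),\qquad \mathbb Ee_j(n)=\frac{w_j'(n)}{2n}-\frac{w_j(n)}2,\qquad w_2'(n)=\frac{nA''(n)}6. \tag{11}$$

$$\mathbb Ee_j(N)=\frac{k_jA(0)}{12},\qquad \mathbb Eg_N(N+u)=\frac{A(u)-A''(u)}{12}. \tag{12}$$

With $\tilde w_j(u)=\mathbb E\{a_j(N)-I(N+u)\}^2$,

$$\frac{\tilde w_j'(z)}{2z}-\frac{\tilde w_j(z)}{2z^2}=\frac{A''(z)}{12}-\frac{w_j(z)}{2z^2}. \tag{13}$$

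*Proof of Theorem 2.* On $\mathcal E$ we have $\kappa/\hat\mu=\theta+O^*(\mu^{-2})$. For the coverage, condition on $G$ and $B$, and apply Proposition 5 to $\Lambda_j(0)/2$ as a function of $N$. The value of $\Phi$ at the upper endpoint is

$$\Phi(z)+\varphi(z)\{d\theta+\epsilon u_1+\epsilon^2(u_2-zu_1^2/2)\}+O^*(\epsilon^3).$$

Now $\mathbb Eu_1=0$ and $\mathbb Ea_ja_j'=w_j'/2$. By (11),

$$\mathbb E(u_2-zu_1^2/2)=\frac1z\Big\{\frac{w_j'}{2z}-\frac{w_j}{2z^2}-\mathbb Ee_j-\frac{w_j}2\Big\}=-\frac{d_j}2.$$

The lower endpoint contributes equally, by reflection. Since $\epsilon^2=2\theta$, this proves (8).

For the length, note that $\Lambda_j(s)=\Lambda_j(0)+Z(0)^2-Z(s)^2$. On $\mathcal E$ the region therefore lies in $|s|\le L^2/\mu$. Write $s=(N+u)/\mu$. By (10) and Proposition 4,

$$\Lambda_j(s)/2\doteq u^2/2+\epsilon\{a_j(N)-I(N+u)\}+\epsilon^2\{e_j(N)-g_N(N+u)\}.$$

Apply Proposition 5, now in the variable $u$. Again $\mathbb Eu_1=0$, and the two endpoints contribute equally. Using (12) and (13),

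$$\begin{aligned}
\mu\,\mathbb E|\mathcal C_j(d)|&=2z+2d\theta+\frac{4\theta}z\Big\{\frac{\tilde w_j'(z)}{2z}-\frac{\tilde w_j(z)}{2z^2}-\mathbb Ee_j(N)+\mathbb Eg_N(N+z)\Big\}+o(\theta)\\
&=2z+2d\theta+\frac{4\theta}z\Big\{\frac{A(z)-k_jA(0)}{12}-\frac{w_j(z)}{2z^2}\Big\}+o(\theta).
\end{aligned}$$

This is (9). ∎

### 4.2 The Lower Bound.

*Proof of Theorem 3.* Choose $\beta_0,\beta_1$ so that the drift of $X$ is exactly $\mu\psi_s$, and call the resulting law $\mathbb P_s$. Then

$$d\mathbb P_s/d\mathbb P_x=\exp[\mu\{Z(s)-Z(x)\}].$$

If $J_0=[j_0,j_1]$, let $\pi$ be the probability density on $J_0$ proportional to $(s-j_0)^4(j_1-s)^4$. Put $\lambda=1/\varphi(z)$ and

$$Q_x=\frac\mu{\pi(x)}\int\pi(s)e^{\mu\{Z(s)-Z(x)\}}\,ds.$$

By Fubini's theorem,

$$\mu\int\pi(s)\,\mathbb E_s|\mathcal C|\,ds\ge\int_{J_0}\pi(x)\,\mathbb E_x[Q_x;\,x\in\mathcal C]\,dx. \tag{14}$$

Moreover,

$$\mathbb E_x[Q_x;\,x\in\mathcal C]\ge\lambda\,\mathbb P_x\{x\in\mathcal C\}-\mathbb E_x(\lambda-Q_x)^+. \tag{15}$$

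Discard from (14) those $x$ within $\mu^{-1/4}$ of an end of $J_0$. Their $\pi$-measure is $O(\mu^{-5/4})$. For the remaining $x$, and $|y|\le L^2$,

$$\log\frac{\pi(x+y/\mu)}{\pi(x)}=\eta y+O^*(\epsilon^3),\qquad \eta=\frac{\pi'(x)}{\mu\pi(x)}=O(\mu^{-3/4}).$$

Use the expansions of Section 4.1 with origin $x$. The term $\eta y$ replaces $N$ by $n=N+\eta$ in (10), and the resulting change in $\epsilon^2g_N$ is absorbed by the remainder. Restricting the integral in $Q_x$ to $|y|\le L^2$, we get

$$Q_x\ge\frac{1+\delta(n)}{\varphi(n)},\qquad \delta(n)\doteq\epsilon a_2(n)+\epsilon^2\{e_2(n)+a_2(n)^2/2\}.$$

Given $G$ and $B$, the variable $n$ has density $\varphi(n)e^{\eta n-\eta^2/2}$. Up to a negligible error, the conditional mean of $(\lambda-Q_x)^+$ is therefore at most

$$\int_{|n|\le z+1}\{\lambda\varphi(n)-1-\delta(n)\}^+e^{\eta n-\eta^2/2}\,dn.$$

The function $(\lambda\varphi-1)^+$ is even, so the exponential factor can be dropped with error $O^*(|\eta|\epsilon+\eta^2)=o(\theta)$. Since $\lambda\varphi-1$ vanishes at $\pm z$ with slope $\mp z$, the remaining integral equals

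$$\lambda(1-\alpha)-2z-\int_{-z}^z\delta(n)\,dn+\frac{\epsilon^2}{2z}\{a_2(z)^2+a_2(-z)^2\}+O^*(\epsilon^{7/3}).$$

By (11), $\mathbb E\{e_2(n)+a_2(n)^2/2\}=A''(n)/12$. Hence, uniformly in the retained $x$,

$$\begin{aligned}
\mathbb E_x(\lambda-Q_x)^+&\le\lambda(1-\alpha)-2z+2\theta\Big\{\frac{w_2(z)}z-\frac{A'(z)}6\Big\}+o(\theta)\\
&=\lambda(1-\alpha)-2z-\frac{A(z)-\sqrt2A(0)}{3z}\,\theta+o(\theta).
\end{aligned}$$

Substitution in (15) and (14) proves the bound. Attainment follows from Theorem 2. ∎

### 4.3 Several Changes.

Section 3.1 of FS extends the $\chi^2$ approximation to several changes. Let $\Lambda$ be twice the log likelihood ratio for the true positions of $M$ changes, with the other regression parameters fitted. The joint region covers when $\Lambda$ is at most the $1-\alpha$ quantile of $\chi_M^2$. We assume that the maximization allows each change to move at least a third of the way toward its neighbors.

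**Corollary.** *Let $\mu\to\infty$, and let $M$ be odd with $M/\mu^2\to\infty$. There are broken lines with $M$ changes, each of noncentrality at least $\mu$ on the interval between its neighbors, for which the coverage of the joint region tends to zero.*

*Proof.* Divide $[0,T]$ into $n=(M+1)/2$ equal blocks. At each midpoint put a change whose noncentrality within its block is $\mu$. At each interior block boundary put a change of size $\Xi$.

Fit a broken line with one change to each block separately, searching its middle third. The differences between these fits and the true drift do not depend on $\Xi$. As $\Xi\to\infty$, adjacent fitted lines meet within $O(1/\Xi)$ of their common boundary.

Joining the lines there gives an admissible continuous fit. The alteration has bounded total variation and support of length $O(1/\Xi)$. Integration by parts and continuity of $W$ show that its effect on the log likelihood tends to zero.

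Let $\Lambda_1^{(i)}$ and $N_i$ be the variables $\Lambda_1(s_0)$ and $N$ for block $i$. The variable $N_i^2$ is the gain from allowing a jump at the true midpoint. Piecewise linear functions with jumps allowed at all the true positions form a space of dimension $4n$. The continuous ones form a subspace of dimension $2n+1$. Therefore

$$\liminf_{\Xi\to\infty}\Lambda\ \ge\ \chi+\sum_{i=1}^n(\Lambda_1^{(i)}-N_i^2),$$

where $\chi$ is the squared norm of the noise projected on the orthogonal complement of the smaller space in the larger. It has the $\chi^2_M$ distribution.

The summands are independent and identically distributed. By Proposition 4 and (12), they have mean $A(0)\theta/3+o(\theta)$ and variance $o(1)$. Since $\theta M^{1/2}\to\infty$, their sum divided by $M^{1/2}$ tends to infinity in probability. The $\chi^2_M$ quantile is $M+O(M^{1/2})$. Choosing $\Xi$ sufficiently large for each $\mu$ completes the proof. ∎

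## 5. Discussion.

Both single-change approximations of FS are correct to first order, and one number, $\kappa$, governs their errors. Rice's bound can be reduced asymptotically by the fraction $\kappa^2/(6b^2)$ and by no more. The confidence region can be recalibrated and then shortened by integrating the likelihood. Theorem 3 shows that no further worst case gain of relative order $1/\mu$ is available, even when $\mu$ is known.

These results are asymptotic. The simulations in Table 1 of FS use 100 discrete observations and values of $\mu$ between about 2 and 4, and they show little or no undercoverage. There $\theta$ exceeds $1/2$, so the omitted terms need not be small. We have not assessed the numerical accuracy of the expansions in that range. Nor have we treated discrete sampling, estimation of $\gamma$ or the variance, or the thresholds that FS use for segmentation.

## Appendix: Gaussian Moments.

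The covariance of the two-sided integrated Brownian motion is

$$\mathbb EI(x)I(y)=\frac{|x-y|^3-|x|^3-|y|^3}{12}+\frac{xy(|x|+|y|)}4. \tag{16}$$

We have $\langle|y|^3\rangle_n=A(n)$ and $\langle y|y|\rangle_n=A'(n)/3$. Gaussian integration by parts gives $A''+nA'=3A$. Also $A(0)=2\mathbb E|N|$ and $\mathbb EA(N)=2^{3/2}A(0)$.

**Verification of (11).** For $j=1$, we have $\mathbb EI(n)^2=|n|^3/3$ and $\mathbb Ee_1(n)=|n|/2-|n|^3/6$, as required.

For $j=2$, averaging (16) in both variables gives $\mathbb Ea_2(n)^2=w_2(n)$. Differentiation gives $w_2'=nA''/6$. Finally,

$$\mathbb Ee_2(n)=\frac{A-nA'}{12}+\frac A6-\frac{w_2}2=\frac{A''}{12}-\frac{w_2}2.$$

**Verification of (12).** First,

$$\mathbb Ee_1(N)=A(0)/4-A(0)/6=A(0)/12.$$

Next, $\mathbb E\{NA'(N)\}=\mathbb EA''(N)$, so both equal $\tfrac32\mathbb EA(N)$. Hence $\mathbb Ew_2(N)=\mathbb EA(N)/6$, and

$$\mathbb Ee_2(N)=\mathbb EA(N)/24=\sqrt2A(0)/12.$$

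The formula for $g_N$ follows from $\mathbb E\{N(N+u)|N+u|\}=2\mathbb E|N+u|=A''(u)/3$.

**Verification of (13).** Write $I(N+u)-a_j(N)=\int I\,d\sigma$. The signed measure $\sigma$ has total mass zero and first moment $u$. By (16), the conditional variance given $N$ is

$$\frac1{12}\iint|x-y|^3\,d\sigma(x)\,d\sigma(y)+\frac u2\int y|y|\,d\sigma(y).$$

The last integral has mean $A'(u)/3$. The double integral equals $-2|u|^3$ for $j=1$, and $2^{3/2}A(0)-2A(u)$ for $j=2$. Thus

$$\tilde w_1(u)=\{uA'(u)-|u|^3\}/6,\qquad \tilde w_2(u)=w_2(u).$$

Differentiation gives (13).
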